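# A Short Proof of the Ky Fan Convergence Rate for Discretized Tikhonov Regularization with Besov Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerth and Ramlau obtained a convergence rate in the Ky Fan metric for Tikhonov regularization with a Besov penalty of exponent $1\le p\le 2$. They assume Gaussian noise of variance $\sigma^2$, a fixed discretization, a smoothing condition on the operator and a particular parameter choice rule. We give a short proof of their theorem under the same assumptions. It uses one exponential moment of the Tikhonov functional at the true solution, Markov's inequality and the triangle inequality. If the true solution is drawn from the prior, the proof gives the better order $\sigma\sqrt{|\ln\sigma|}$ for every regularization parameter, with a constant that depends on the discretization. Adding Hölder's inequality yields bounds that do not depend on the finest wavelet scale.

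## 1 Introduction

Let $\mathbf A$ be a bounded linear operator between Hilbert spaces for which the equation

$$\mathbf A\mathbf x=\mathbf y \tag{1}$$

is ill-posed. When $m$ noisy measurements are taken and the unknown is represented by $n$ wavelet coefficients, (1) is replaced by

$$y^\sigma=Ax^\dagger+\epsilon,\qquad A\in\mathbb R^{m\times n},\qquad \epsilon\sim\mathcal N(0,\sigma^2I_m). \tag{2}$$

Tikhonov regularization with a Besov penalty was analysed for deterministic noise in [5]. In the Bayesian setting it gives the maximum a posteriori (MAP) estimate $\hat x$ for the Besov priors of [12]; see also [1]. Gerth and Ramlau [9] studied the error of $\hat x$ in the Ky Fan metric $\rho_K$ for fixed $m$ and $n$. Their main result, Theorem 6.4 with its companion Corollary 6.5, assumes that $A$ is smoothing of order $\beta$ and that the prior parameter $\alpha$ solves a certain nonlinear equation. It asserts convergence as $\sigma\to0$, with

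$$\rho_K(\hat x,x^\dagger)=\mathcal O\big(\delta^{\eta}\varrho^{1-\eta}\big),\qquad \delta:=\sigma\sqrt{1+|\ln\sigma|+\tfrac{\alpha\varrho^p}{2}},\qquad \eta:=\frac{\varsigma}{\beta+\varsigma}. \tag{3}$$

Here $\varrho$ is an a priori estimate of the Besov norm of $x^\dagger$, and $p,\varsigma$ are the parameters of that norm.

The proof in [9] lifts a deterministic rate, following an idea of Hofinger [10]. It takes two estimates for moduli of convergence and continuity from [5], and a Ky Fan estimate for Gaussian vectors from [14]. It then determines the distributions of the noise norm and of the prior norm, the latter by Laplace inversion, and balances their tails against the deterministic bound. The later paper [8] turns lifting into a general theorem, which still takes a deterministic rate as its input.

Our proof needs none of these steps. Let $J$ be the Tikhonov functional. If $x^\dagger$ is drawn from the prior, then *the distribution of $J(x^\dagger)/\sigma^2$ depends neither on $\sigma$ nor on $\alpha$*. This single random variable bounds the residuals of both $x^\dagger$ and $\hat x$. Since the smoothing condition makes the matrix $A$ injective, it bounds the error too. The result is (3) with $\delta$ in place of $\delta^\eta$. The parameter choice rule is used only to check that $\delta\to0$.

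The individual tools are known. Comparing $J(\hat x)$ with $J(x^\dagger)$ and then applying a stability estimate is a classical device [3, 5], which is used with random noise in [4, 15]. Exponential moments of Besov priors appear in [9, 12]. For Gaussian priors, the parameter-free distribution of the rescaled minimum of $J$ underlies the $\chi^2$ principle [13]. Ky Fan rates for finite dimensional posterior distributions, including the logarithmic factor, are studied in [2, 11, 14]. Our contribution is the observation that the theorem of [9] follows from one estimate of $J(x^\dagger)$.

Sections 2 and 3 fix the setting. Section 4, which is not used later, gives a direct proof of the general convergence theorem of [9]. The whole proof of (3) is in Sections 5.1 and 5.2. Its constant depends on the finest wavelet scale, and Section 5.3 gives bounds without this dependence. Statement and equation numbers for [9] refer to the report version.

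## 2 Statement of the problem

Let $\Lambda_n$ be a set of $n$ indices of an orthonormal wavelet basis of $L_2(\mathbb R^d)$, and let $|\lambda|\ge0$ denote the scale of $\lambda$. We identify functions with their coefficient vectors, so that the Euclidean norm $\|\cdot\|$ is the $L_2$ norm. Fix $1\le p\le2$ and $s\in\mathbb R$ with $\varsigma:=s+d(\frac12-\frac1p)\ge0$. The norm of $B^s_p(\mathbb R^d)$ is

$$\|x\|_B=\Big(\sum_{\lambda\in\Lambda_n}2^{\varsigma p|\lambda|}|x_\lambda|^p\Big)^{1/p}.$$

The data are given by (2) with $0<\sigma<1$. Of the smoothing condition [9, (38)] we need only the lower half: there are $\beta>0$ and $A_l>0$ such that

$$A_l^2\sum_{\lambda\in\Lambda_n}2^{-2\beta|\lambda|}h_\lambda^2\le\|Ah\|^2\qquad\text{for all }h\in\mathbb R^n. \tag{4}$$

If $j_n$ is the finest scale in $\Lambda_n$, then (4) implies

$$a\|h\|\le\|Ah\|,\qquad a:=A_l2^{-\beta j_n}. \tag{5}$$

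Thus $x^\dagger$ is the only solution of $Ax=Ax^\dagger$, and in particular the solution of minimal Besov norm.

For $\alpha>0$, the MAP estimate $\hat x$ is the minimizer of

$$J(x)=\|Ax-y^\sigma\|^2+\alpha\sigma^2\|x\|_B^p. \tag{6}$$

By (5), $J$ is strictly convex and coercive. Hence $\hat x$ exists, is unique and depends continuously on $y^\sigma$.

## 3 Random variables and the Ky Fan metric

### 3.1 Models for the true solution

Let $Z_\lambda$, $\lambda\in\Lambda_n$, have density proportional to $e^{-|z|^p/2}$, and let them be independent of each other and of $\epsilon$. Both Besov priors of [9] can be written as

$$x^\dagger_\lambda=2^{-\varsigma|\lambda|}\,(c_\lambda/\alpha)^{1/p}Z_\lambda,\qquad 0<c_\lambda\le1. \tag{7}$$

We consider three models and attach a number $N$ to each.

- **(MI) Infinite model.** The prior is defined in $B^r_p(\mathbb R^d)$ with $r>s+d/p$, so that $c_\lambda=2^{-(r-s)p|\lambda|}$. The index set contains at most $\ell_\phi\ge1$ scaling functions and at most $2^{jd}\ell_\psi$ wavelets on scale $j$. Therefore
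$$\sum_\lambda c_\lambda\le K:=\ell_\phi+\ell_\psi\sum_{j\ge0}2^{-j((r-s)p-d)}<\infty.$$
We set $N=K$.
- **(MII) Finite model.** All $c_\lambda$ equal $1$. We set $N=n$.
- **(B) Bounded solution.** The solution is deterministic or random, and $\|x^\dagger\|_B\le\varrho$ almost surely. We set $N=\alpha\varrho^p$.

The theorem in [9] mentions both a prior and an a priori estimate $\|x^\dagger\|_B\le\varrho$. A draw from the prior is not almost surely bounded, and the proof there uses $\varrho>0$ as a threshold that may be exceeded. Models (MI) and (MII) cover this reading. Model (B) covers the literal one, including a prior conditioned on the bound.

### 3.2 The Ky Fan metric

The Ky Fan distance [7] between random variables $\xi,\zeta$ in a separable normed space is

$$\rho_K(\xi,\zeta)=\inf\{t>0:\ \mathbb P(\|\xi-\zeta\|>t)<t\}.$$

It metrizes convergence in probability [6, Theorem 9.2.2]. Directly from the definition,

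$$\mathbb P(\|\xi-\zeta\|>t)\le t'\quad\Longrightarrow\quad\rho_K(\xi,\zeta)\le\max\{t,t'\}. \tag{8}$$

## 4 Convergence of the regularized solutions

In this section only, $A$ is any bounded linear operator between separable Hilbert spaces, and (4) is not assumed. The penalty is $\Phi(x)=\sum_\lambda w_\lambda|x_\lambda|^p$, where the $x_\lambda$ are coefficients in an orthonormal basis and $w_\lambda\ge c>0$. The deterministic part of the next proof is standard (compare [5, Theorem 4.1]). The subsequence criterion for convergence in probability replaces the Egoroff argument of [8, 9, 10].

**Theorem 4.1.** *Let $y$ be random. Suppose that almost surely $Ax=y$ has a unique solution $x^\dagger$ minimizing $\Phi$, with $\Phi(x^\dagger)<\infty$. Let $x_k$ be a measurable minimizer of $\|Ax-y_k\|^2+\hat\alpha_k\Phi(x)$, where $\hat\alpha_k>0$. If $\hat\alpha_k\to0$ and $\|y_k-y\|^2/\hat\alpha_k\to0$ in probability, then $\rho_K(x_k,x^\dagger)\to0$.*

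*Proof.* A sequence converges in probability if and only if each subsequence has a further subsequence converging almost surely to the same limit [6, Theorem 9.2.1]. We may therefore fix an outcome for which $\|y_k-y\|^2/\hat\alpha_k\to0$ and show that $x_k\to x^\dagger$. By minimality,

$$\|Ax_k-y_k\|^2+\hat\alpha_k\Phi(x_k)\le\|y_k-y\|^2+\hat\alpha_k\Phi(x^\dagger).$$

So $Ax_k\to y$ and $\limsup\Phi(x_k)\le\Phi(x^\dagger)$. The sequence is bounded because $c\|x\|^p\le\Phi(x)$. Any weak cluster point solves $Ax=y$ and, by Fatou's lemma, has penalty at most $\Phi(x^\dagger)$. Hence $x_k\rightharpoonup x^\dagger$.

For a finite index set $F$, let $\Phi^F$ be the part of $\Phi$ with $\lambda\notin F$. The coefficients in $F$ converge, so $\limsup\Phi^F(x_k)\le\Phi^F(x^\dagger)$. It follows that

$$\limsup\|x_k-x^\dagger\|\le2\big(\Phi^F(x^\dagger)/c\big)^{1/p},$$

and the right-hand side tends to zero as $F$ grows. ∎

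Theorem 5.6 of [9] assumes $\rho_K(y,y_k)\le\hat\sigma_k\to0$, $\hat\alpha_k\to0$ and $\hat\sigma_k^2/\hat\alpha_k\to0$. It is a special case, since then $\mathbb P(\|y_k-y\|>2\hat\sigma_k)\le2\hat\sigma_k$.

## 5 Convergence rates

We return to the setting of Sections 2 and 3 and put

$$\tau:=4\big(|\ln\sigma|+m+N\big).$$

### 5.1 An error bound for every parameter

**Lemma 5.1.** *In each of the three models, $\mathbb P\big(J(x^\dagger)>\sigma^2\tau\big)\le\sigma$ for all $\alpha>0$ and $0<\sigma<1$.*

*Proof.* Let $Z$ have density proportional to $e^{-|z|^k/2}$ with $k\ge1$. Rescaling the variable of integration gives

$$\mathbb E\,e^{|Z|^k/4}=\frac{\int e^{-|z|^k/4}\,dz}{\int e^{-|z|^k/2}\,dz}=2^{1/k}<e.$$

By Jensen's inequality, $\mathbb E\,e^{c|Z|^k/4}\le e^c$ for $0\le c\le1$. In models (MI) and (MII),

$$\frac{J(x^\dagger)}{\sigma^2}=\sum_{i=1}^m\Big|\frac{\epsilon_i}{\sigma}\Big|^2+\sum_{\lambda\in\Lambda_n}c_\lambda|Z_\lambda|^p$$

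is a sum of independent terms $c|Z|^k$ whose weights add up to at most $m+N$. In model (B), the second sum is replaced by $\alpha\|x^\dagger\|_B^p\le N$. In all cases $\mathbb E\,e^{J(x^\dagger)/(4\sigma^2)}\le e^{m+N}$. Markov's inequality bounds the probability by $e^{m+N-\tau/4}=\sigma$. ∎

**Theorem 5.2.** *Assume (4). In each of the three models, for all $\alpha>0$ and $0<\sigma<1$,*

$$\rho_K(\hat x,x^\dagger)\le\max\Big\{\sigma,\ \frac{2\sigma\sqrt\tau}{a}\Big\}.$$

*In models (MI) and (MII) with fixed discretization, this is $\mathcal O(\sigma\sqrt{|\ln\sigma|})$ as $\sigma\to0$, uniformly in $\alpha$.*

*Proof.* With probability at least $1-\sigma$ we have $J(\hat x)\le J(x^\dagger)\le\sigma^2\tau$. Then both $A\hat x$ and $Ax^\dagger$ lie within $\sigma\sqrt\tau$ of $y^\sigma$. By (5),

$$a\|\hat x-x^\dagger\|\le\|A\hat x-Ax^\dagger\|\le2\sigma\sqrt\tau.$$

Now apply (8). ∎

### 5.2 The theorem of Gerth and Ramlau

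To state the parameter choice rule of [9], let $Q(b,z)=\Gamma(b)^{-1}\int_z^\infty t^{b-1}e^{-t}\,dt$ and

$$\mu:=m-\min\big\{0,\ \ln\big(2\pi m^2\sigma^2(e/2)^m\big)\big\}.$$

Then $m\le\mu\le m+2|\ln\sigma|$, and $\mu\to\infty$ as $\sigma\to0$. With $\eta$ from (3), define

$$R(\alpha):=\Big(\frac{2\sigma}{A_l}\Big(\sqrt\mu+\sqrt{\mu+\tfrac{\alpha\varrho^p}2}\Big)\Big)^{\eta}\Big(\varrho+\Big(\varrho^p+\frac{m+\mu}{\alpha}\Big)^{1/p}\Big)^{1-\eta}.$$

The rule is

$$\min\{R(\alpha),1\}=Q\big(\tfrac m2,\mu\big)+q(\alpha), \tag{9}$$

where

$$q(\alpha)=\frac1\varrho\Big(\frac{2K}{\alpha p}\Big)^{1/p}\ \text{ for (MI)},\qquad q(\alpha)=Q\Big(\frac np,\frac{\alpha\varrho^p}2\Big)\ \text{ for (MII)}.$$

In model (B) either choice of $q$ is allowed.

These are equations (50) and (43) of [9]. Equation (50) is printed with $s-r$ in the series for $K$, which would diverge, so we use $r-s$ as in [9, (28)]. It also has the upper smoothing constant in place of $A_l$. The next proof works with any positive constant in that position.

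**Theorem 5.3** ([9, Theorem 6.4 and Corollary 6.5], with a sharper rate). *Let $1\le p\le2$ and $\varsigma\ge0$, assume (4), and fix the discretization and $\varrho>0$. Let $x^\dagger$ follow (MI), (MII) or (B), and let $\alpha=\alpha(\sigma)$ be any solution of (9). Then, as $\sigma\to0$,*

$$\delta\to0\qquad\text{and}\qquad\rho_K(\hat x,x^\dagger)=\mathcal O(\delta).$$

*In particular, $\hat x$ converges to $x^\dagger$ in the Ky Fan metric, and (3) holds.*

*Proof.* Either $N$ is constant or $N=\alpha\varrho^p$. So $\sigma\sqrt\tau=\mathcal O(\delta)$, and Theorem 5.2 gives $\rho_K(\hat x,x^\dagger)=\mathcal O(\delta)$.

Suppose that $\alpha\sigma^2\ge c>0$ along a sequence $\sigma\to0$. Then $\alpha\to\infty$ and $\mu\to\infty$, so the right-hand side of (9) tends to zero. But $R(\alpha)\ge(\sqrt{2c\varrho^p}/A_l)^\eta\varrho^{1-\eta}>0$, a contradiction. Hence $\alpha\sigma^2\to0$ and $\delta\to0$. Since $\eta<1$, we obtain $\mathcal O(\delta)=o(\delta^\eta\varrho^{1-\eta})$. ∎

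**Remark 5.4.** The order in Theorem 5.2 cannot be improved in general. In model (MII) take $m=n=1$, $|\lambda|=0$, $A=1$, $p=2$ and $\alpha=1$. The error is then centred Gaussian with variance $\sigma^2/(1+\sigma^2)$. Its modulus exceeds $\sigma\sqrt{|\ln\sigma|}$ with probability $\sigma^{1/2+o(1)}$. Hence $\rho_K(\hat x,x^\dagger)\ge\sigma\sqrt{|\ln\sigma|}$ for small $\sigma$.

### 5.3 Bounds that do not depend on the finest scale

The constant in Theorem 5.3 contains the factor $2^{\beta j_n}$. This is permitted, since the discretization is fixed in [9]. The proof there, however, also yields a non-asymptotic bound without this factor, involving an unspecified constant. We recover that bound with an explicit constant by replacing (5) with the usual interpolation inequality.

**Proposition 5.5.** *Assume (4). In each of the three models, for all $\alpha>0$ and $0<\sigma<1$,*

$$\rho_K(\hat x,x^\dagger)\le\max\Big\{\sigma,\ 2\Big(\frac{\sigma\sqrt\tau}{A_l}\Big)^{\eta}\Big(\frac\tau\alpha\Big)^{(1-\eta)/p}\Big\} \tag{10}$$

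*and*

$$\rho_K(\hat x,x^\dagger)\le\max\big\{4R(\alpha),\ Q(\tfrac m2,\mu)+q(\alpha)\big\}. \tag{11}$$

*Proof.* Let $h=\hat x-x^\dagger$. Since $\beta\eta=\varsigma(1-\eta)$, we can write

$$h_\lambda^2=\big(2^{-2\beta|\lambda|}h_\lambda^2\big)^\eta\big(2^{2\varsigma|\lambda|}h_\lambda^2\big)^{1-\eta}.$$

Hölder's inequality, (4) and $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$ give $\|h\|\le(\|Ah\|/A_l)^\eta\|h\|_B^{1-\eta}$.

Suppose that $J(x^\dagger)\le\sigma^2t$. Then $J(\hat x)\le\sigma^2t$ as well, so the triangle inequality gives $\|Ah\|\le2\sigma\sqrt t$ and $\|h\|_B\le2(t/\alpha)^{1/p}$. Hence

$$\|h\|\le2\big(\sigma\sqrt t/A_l\big)^\eta(t/\alpha)^{(1-\eta)/p}. \tag{12}$$

Taking $t=\tau$ and using Lemma 5.1 and (8) proves (10).

For (11), take $t=2\mu+\alpha\varrho^p$. Then $\sqrt t\le2\sqrt{\mu+\alpha\varrho^p/2}$ and $t/\alpha\le2(\varrho^p+(m+\mu)/\alpha)$, so the right-hand side of (12) is at most $4R(\alpha)$. Moreover,

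$$\mathbb P\big(J(x^\dagger)>\sigma^2t\big)\le\mathbb P\big(\|\epsilon\|^2>2\sigma^2\mu\big)+\mathbb P\big(\|x^\dagger\|_B>\varrho\big).$$

For $Z$ as in the proof of Lemma 5.1, a change of variables shows that $|Z|^k/2$ is gamma distributed with shape $1/k$ and scale $1$. Shapes add under independent sums, so the first probability on the right equals $Q(\frac m2,\mu)$. The second is zero in (B) and equals $q(\alpha)$ in (MII). In (MI) it is at most $q(\alpha)$, by the inequalities of Markov and Jensen and $\mathbb E\|x^\dagger\|_B^p\le2K/(\alpha p)$. Now apply (8). ∎

**Corollary 5.6.** *In the setting of Theorem 5.3, assume also that $\varsigma>0$ and $\alpha(\sigma)\ge\alpha_0>0$. There is $\sigma_0>0$, depending only on $m,\eta,A_l,\varrho$ and $\alpha_0$, such that*

$$\rho_K(\hat x,x^\dagger)\le\frac{56}{\eta}\Big(\frac{\delta}{A_l}\Big)^\eta\varrho^{1-\eta}\qquad\text{for }\sigma\le\sigma_0.$$

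*Proof.* By (9) and (11), it suffices to bound $4R(\alpha)$. Take $\sigma$ so small that $m+\mu\le3|\ln\sigma|$, and put $z=\alpha\varrho^p/2$.

There is an absolute constant $c_0>0$ with $q(\alpha)\ge c_0e^{-2z}$. For (MI), this follows from $q(\alpha)\ge(2z)^{-1/p}$. For (MII), we have $q(\alpha)\ge Q(\frac12,z)$, and $e^{2z}Q(\frac12,z)$ is positive and continuous on $[0,\infty)$ and tends to infinity.

If $\alpha\varrho^p\le|\ln\sigma|$, then $\alpha\ge\alpha_0$ gives $R(\alpha)=\mathcal O(\sigma^\eta|\ln\sigma|)$. For small $\sigma$, equation (9) then implies $c_0e^{-\alpha\varrho^p}\le q(\alpha)\le\sigma^{\eta/2}$. So in every case $\alpha\varrho^p\ge\frac\eta4|\ln\sigma|$ for small $\sigma$. Consequently $(m+\mu)/\alpha\le12\varrho^p/\eta$, and

$$R(\alpha)\le(7\delta/A_l)^\eta(14\varrho/\eta)^{1-\eta}\le\frac{14}{\eta}(\delta/A_l)^\eta\varrho^{1-\eta}.\qquad∎$$

**Remark 5.7.** The two extra assumptions in Corollary 5.6 exclude only cases in which a bound by the common value in (9) does not tend to zero.

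- If $\varsigma=0$, then $R(\alpha)\ge2\varrho$.
- For the rule of (MI), the lower bound on $\alpha$ is automatic, because (9) forces $q(\alpha)\le1$.
- For the rule of (MII), $q(\alpha)\to1$ along any sequence of solutions with $\alpha\to0$.

Theorem 5.3 proves convergence in these cases too.

## 6 Conclusions

For a fixed discretization and under the smoothing condition (4), the convergence rate of Gerth and Ramlau follows from a single tail estimate for the Tikhonov functional at the true solution. When that solution is drawn from the prior, the error is of order at most $\sigma\sqrt{|\ln\sigma|}$ for every $\alpha$. The exponent $\eta$ enters only when one asks for constants that do not grow with the finest wavelet scale. As in [9], all rates concern the discrete model (2), and the discretization error is not addressed.
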